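# On a short convergence proof for multiobjective-based disjunctive cut generation in MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract**
Muts, Nowak and Hendrix (2021) state that their decomposition algorithm DIOR1 converges to a global optimum of a nonconvex block-separable MINLP. This paper replaces the seven lemmas of their proof by one inequality between a step length and an accumulation point. The statement needs a correction, since DIOR1 stalls on an instance with three binary variables. We prove it for every run in which each cut removes the point that generated it, and for all runs once zero components of the search direction are replaced by one. The optimum is obtained from the sub-problem solutions, either finitely or along a subsequence. As in the original analysis, the problem is feasible, the blocks are compact, the coupling constraints are linear inequalities, all solves are exact, and each cut applies to the whole outer approximation of its block.

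**Keywords** Decomposition method · Global optimization · Outer approximation · Disjunctive cuts · Mixed-integer nonlinear programming

## 1 Introduction

A block-separable mixed-integer nonlinear program (MINLP) can be viewed as a problem of sharing resources among blocks. The Decomposition-based Inner- and Outer-Refinement algorithm DIOR1 (Muts et al. 2021, Algorithm 4) lets a master problem propose an allocation. Each block tests its share by a line search and answers with a cut if the share is insufficient. In this paper we investigate how little is needed to prove that this process converges.

### 1.1 Outer approximation methods and their convergence

Three lines of earlier work are relevant.

#### 1.1.1 Cutting plane methods

An accumulation point of a cutting plane method satisfies all cuts that were ever generated. Deriving its feasibility from this fact is a classical idea (Kelley 1960; Eaves and Zangwill 1971), and we use it here.

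#### 1.1.2 Polyblock methods

The cone cut of DIOR1 is a blockwise mirror image of the polyblock cut of monotonic optimization (Tuy 2000). The closest convergence proof known to us is that of Rashwan (2026, Theorem 1). It assumes that the ratio of the smallest to the largest component of the search direction stays above a fixed $\rho>0$. A nonvanishing step then produces infinitely many disjoint boxes of fixed size in a bounded region, which is impossible. The ratio bound can be enforced by shifting the anchor of the line search, a known device described in the same paper. Rashwan et al. (2026) instead keep the feasible set away from the coordinate axes.

DIOR1 provides no such bound. Its ratio tends to zero when a block approaches its least possible consumption of some resources but not of others.

#### 1.1.3 Resource-constrained decomposition

DIOR1 builds on the resource-constrained view of Bodur et al. (2016). Theorem 1 of Muts et al. (2021) states that it finds a global optimum finitely or generates a sequence converging to one. The proof passes through the Pareto fronts of the outer approximations, an extended Pareto frontier and seven lemmas.

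### 1.2 Investigating convergence with one inequality

Our proof needs no Pareto front, no uniform bound on the direction and no packing argument. It rests on the following observation. An accumulation point escapes each removed cone in some coordinate. In that coordinate it lies strictly above the ideal point, so the search direction has a positive limit there. The other coordinates can be ignored.

The published theorem cannot be proved word for word, for two reasons.

1. A cut need not remove the point that generated it, contrary to Lemma 4 of Muts et al. (2021), and DIOR1 can then stall. We repair the search direction in this case only. Runs in which every cut removes its generating point are unchanged and are covered by the proof.
2. The master solution may allocate resources that a block does not use, and then it does not belong to the feasible set. The global optimum has to be read from the line search solutions, which DIOR1 already computes.

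Section 2 fixes the problem and the assumptions. Section 3 describes the algorithm and proves its convergence in Sect. 3.4. Section 4 gives an example for each of the two points above, and Sect. 5 concludes.

## 2 Problem formulation and reformulation

Let $K$ be a finite set of blocks and $[m]:=\{1,\dots,m\}$. The problem is

$$
f^*:=\min\ c^Tx\quad s.t.\ \ a_i^Tx\le b_i,\ i\in[m],\qquad x\in X:=\prod_{k\in K}X_k. \tag{1}
$$

Throughout, *problem (1) is feasible, each $X_k$ is compact, and all master problems and sub-problems are solved to global optimality.* Compactness holds for the bounded mixed-integer sets with continuous constraint functions in Muts et al. (2021). Their convergence analysis also excludes global equality constraints, see their (28).

Inequalities between vectors are componentwise. In particular, $u<v$ means $u_i<v_i$ for all $i$.

### 2.1 Resource-constrained reformulation

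Let $c_k$ and $a_{ki}$ be the parts of $c$ and $a_i$ belonging to block $k$, and put $A_{k0}:=c_k^T$ and $A_{ki}:=a_{ki}^T$. The relevant resources of the block are $M_k:=\{i\in\{0\}\cup[m]:A_{ki}\neq0\}$. A block with $M_k=\emptyset$ can be dropped. Let $A_k$ be the matrix with rows $A_{ki}$, $i\in M_k$, and write

$$
Ax:=(A_kx_k)_{k\in K},\qquad W_k:=A_kX_k\subset\mathbb R^{M_k},\qquad W:=\prod_{k\in K}W_k .
$$

Reading $w_{ki}$ as zero for $i\notin M_k$, define

$$
f(w):=\sum_{k\in K}w_{k0},\qquad H:=\Big\{w:\sum_{k\in K}w_{ki}\le b_i,\ i\in[m]\Big\}.
$$

Then $c^Tx=f(Ax)$, and $x$ satisfies the global constraints if and only if $Ax\in H$. Hence (1) is equivalent to

$$
\min\ f(w)\quad s.t.\ \ w\in H\cap W. \tag{2}
$$

The *ideal point* $\underline w$ has components $\underline w_{ki}:=\min\{A_{ki}x:x\in X_k\}$.

## 3 A DIOR algorithm and its convergence

### 3.1 Outer approximation and cone cuts

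In iteration $p$, the set $W$ is enclosed in $D^p=\prod_{k\in K}D_k^p$, and the master problem is

$$
\hat w^p\in\operatorname{argmin}\{f(w):w\in H\cap D^p\}. \tag{3}
$$

The initial data can be any closed sets $D_k^0$ and any point $\hat w^0$ with

$$
W_k\subseteq D_k^0\subseteq\{w_k:w_k\ge\underline w_k\},\qquad \hat w^0\in H\cap D^0,\qquad f(\hat w^0)\le f^*. \tag{4}
$$

DIOR1 obtains such data by column generation. Its $D_k^0$ is a polyhedron, and its $\hat w^0$ minimizes $f$ over $H\cap\operatorname{conv}(W)$. A solution of (3) for $p=0$ serves equally well.

A *cone cut* with tip $v$ removes from $D_k^p$ the open set

$$
C_k(v):=\{w_k\in\mathbb R^{M_k}:w_k<v\}. \tag{5}
$$

What remains is the union of the sets $\{w_k\in D_k^p:w_{ki}\ge v_i\}$, $i\in M_k$. This is the disjunction (38) of Muts et al. (2021), applied to all of $D_k^p$ as in their (42). Their formula (37) has "there exists $i$" where (5) has "for all $i$". Read literally, it removes feasible points, see Example 1.

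### 3.2 Pareto line search

DIOR1 searches along the line from $\underline w_k$ through $\hat w_k^p$. We keep this direction, except that zero components are replaced by one:

$$
d_{ki}^p:=\begin{cases}\hat w_{ki}^p-\underline w_{ki} & :\ \hat w_{ki}^p>\underline w_{ki},\\ 1 & :\ \hat w_{ki}^p=\underline w_{ki}.\end{cases} \tag{6}
$$

The line search sub-problem, a scalarization in the sense of Pascoletti and Serafini (1984), is

$$
(y_k^p,t_k^p)\in\operatorname{argmin}\{t:\ A_kx\le\hat w_k^p+t\,d_k^p,\ x\in X_k,\ t\ge0\}. \tag{7}
$$

The cone tip is $v_k^p:=\hat w_k^p+t_k^pd_k^p$.

### 3.3 DIOR using a positive search direction

**Algorithm 1** DIOR1 with direction (6)

1. Choose $D^0$ and $\hat w^0$ satisfying (4), and set $p\leftarrow0$.
2. For each $k\in K$, solve (7).
3. If $t_k^p=0$ for all $k\in K$, return $y^p=(y_k^p)_{k\in K}$.
4. For each $k\in K$, set $D_k^{p+1}\leftarrow D_k^p\setminus C_k(v_k^p)$ if $t_k^p>0$, and $D_k^{p+1}\leftarrow D_k^p$ otherwise.
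5. Set $p\leftarrow p+1$, solve (3) and go to step 2.

### 3.4 Proof of convergence

**Theorem 1** *Let (1) be feasible with compact sets $X_k$, and let (3) and (7) be solved exactly. Then Algorithm 1 is well defined. It either stops at a pair $(w^*,y^*)=(\hat w^p,y^p)$, or generates a bounded infinite sequence $(\hat w^p,y^p)$, in which case let $(w^*,y^*)$ be any accumulation point. In both cases $y^*$ is a global optimum of (1), $Ay^*$ is a global optimum of (2), and*

$$
Ay^*\le w^*,\qquad f(w^*)=f^*.
$$

*Proof* The set $B:=\{w\in H:w\ge\underline w,\ f(w)\le f^*\}$ is compact, because each coordinate is bounded below and occurs in a sum that is bounded above. Sub-problem (7) has a solution, since $d_k^p>0$ and $X_k$ is nonempty and compact. If $t_k^p>0$, no $x\in X_k$ satisfies $A_kx<v_k^p$, as it would allow a shorter step. So the sets $D^p$ are closed, nested and contain $W$. Hence (3) has a solution, and all pairs $(\hat w^p,y^p)$ lie in the compact set $B\times X$.

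We show that $Ay^*\le w^*$. If the algorithm stops, this is the constraint in (7). Otherwise, take a subsequence converging to $(w^*,y^*)$ and fix $k$. The point $w^*$ belongs to every $D^p$, so it lies in none of the removed cones. Thus, whenever $t_k^p>0$, some $i\in M_k$ satisfies

$$
w_{ki}^*\ \ge\ \hat w_{ki}^p+t_k^pd_{ki}^p\ >\ \underline w_{ki}.
$$

Consequently, for all $p$,

$$
0\ \le\ t_k^p\ \le\sum_{i:\ w_{ki}^*>\underline w_{ki}}\frac{|w_{ki}^*-\hat w_{ki}^p|}{d_{ki}^p}. \tag{8}
$$

Along the subsequence, each numerator tends to zero and each denominator tends to $w_{ki}^*-\underline w_{ki}>0$. So $t_k^p\to0$ along it. The directions $d_k^p$ are bounded, and the constraint in (7) gives $A_ky_k^*\le w_k^*$ in the limit.

Now $y^*\in X$ and $Ay^*\le w^*\in B$. Therefore $y^*$ is feasible for (1), and $f^*\le f(Ay^*)\le f(w^*)\le f^*$. □

The theorem also shows that $w^*$ is an optimal allocation. It satisfies the global constraints, every block can operate within its share, and its value is $f^*$.

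### 3.5 The unmodified line search

The original sub-problem (Muts et al. 2021, (41)) is

$$
(y_k^p,\lambda_k^p)\in\operatorname{argmin}\{\lambda:\ A_kx\le\underline w_k+\lambda(\hat w_k^p-\underline w_k),\ x\in X_k\}. \tag{9}
$$

A cut with tip $v_k^p=\underline w_k+\lambda_k^p(\hat w_k^p-\underline w_k)$ is made if $\lambda_k^p>1$, and we let the run stop when no block is cut. If (9) is unbounded, any feasible pair with $\lambda\le1$ is accepted.

**Corollary 1** *Under the assumptions of Theorem 1, its conclusions hold for every run of the unmodified DIOR1 such that*

$$
\lambda_k^p\le1\quad\text{or}\quad\hat w_k^p\in C_k(v_k^p)\qquad\text{for all }k\text{ and }p. \tag{10}
$$

*Proof* If $\lambda_k^p\le1$, then $A_ky_k^p\le\hat w_k^p$. So $(y_k^p,0)$ solves (7), and neither method makes a cut. If $\lambda_k^p>1$, then (10) gives $(\lambda_k^p-1)(\hat w_k^p-\underline w_k)>0$. So $d_k^p=\hat w_k^p-\underline w_k$, and $(y_k^p,\lambda_k^p-1)$ solves (7) with the same tip. The run is therefore a run of Algorithm 1. □

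Condition (10) is what the proof of Lemma 4 in Muts et al. (2021) asserts for every run. It holds, for instance, if $\hat w^p>\underline w$ for all $p$, however close the iterates come to the boundary.

### 3.6 Finite termination with a tolerance

Muts et al. (2021) also announce an $\epsilon$-optimum after finitely many iterations. We prove this with a tolerance on both the objective and the global constraints.

An implementation stores $D_k^p$ as a union of closed cells, starting with the single cell $D_k^0$. It may split only the cell selected by the master problem, into the $|M_k|$ parts described after (5). Theorem 1 makes no claim about this variant, but the result with a tolerance extends to it.

**Corollary 2** *Let $\epsilon>0$. Under the assumptions of Theorem 1, Algorithm 1 reaches an iteration $p$ with*

$$
t_k^p\,\|d_k^p\|_\infty\le\epsilon/|K|\qquad\text{for all }k\in K. \tag{11}
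$$

*Then $y^p\in X$, $c^Ty^p\le f^*+\epsilon$ and $a_i^Ty^p\le b_i+\epsilon$ for $i\in[m]$. The same holds if only the selected cell is split, and only in blocks violating the inequality in (11).*

*Proof* The estimates follow by summing the constraints in (7) over $k$ and using $\hat w^p\in B$. Algorithm 1 reaches (11), because it either stops or all $t_k^p$ tend to zero along a subsequence.

In the variant, the cells still cover $W_k$, so again $\hat w^p\in B$. Suppose that (11) is never reached. Then the cells of some block $k$ form an infinite, finitely branching rooted tree. By König's lemma, such a tree has an infinite branch. The points $\hat w_k^p$ at which the cells of this branch were split have an accumulation point $w_k^*$. It lies in all these nested closed cells, and hence in none of the corresponding cones. So (8) holds for these $p$, and $t_k^p\|d_k^p\|_\infty\to0$ along a subsequence. This contradicts the splitting rule. □

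## 4 Illustrative examples

Both instances have one block, so we omit the index $k$.

*Example 1* This instance shows that Corollary 1 is false without (10). Consider

$$
\min\ \xi_0\quad s.t.\ \ 2\xi_1\le1,\ \ 2\xi_2\le1,\ \ \xi\in X,
$$

where $X=\{\xi\in\{0,1\}^3:(1-\xi_0)(1-\xi_1)(1-\xi_2)\le0\}$ consists of the nonzero binary vectors. The only feasible point is $(1,0,0)$, so $f^*=1$. The resources are $w=(\xi_0,2\xi_1,2\xi_2)$, and $\underline w=0$. The unique minimizer of $f$ over $H\cap\operatorname{conv}(W)$ is $\hat w^0=(0,1,1)$. It belongs to every polyhedron $D^0$ containing $W$.

Line search (9) gives $\lambda^0=2$ and $v^0=(0,2,2)$. The cone $C(v^0)$ does not meet $D^0\subseteq\mathbb R^3_+$, so $D^1=D^0$. Every master solution again has $\hat w_0=0$. Every later tip therefore has $v_0=0$, and nothing is ever removed. The master value stays at $0$, and (9) only admits points with $\xi_0=0$, all of which violate a global constraint. Thus DIOR1 neither finds nor approaches the optimum, however ties are broken.

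The literal reading of (37) in Muts et al. (2021) fails as well. Its first cut leaves only points $w\ge(0,2,2)$, so the master problem becomes infeasible.

Algorithm 1 uses $d^0=(1,1,1)$ and obtains $t^0=1$ and $v^0=(1,2,2)$. This cut forces $w_0\ge1$ on $H$. The next line search returns $t^1=0$ and the optimum $y^1=(1,0,0)$.

*Example 2* This instance shows that $w^*$ need not lie in $W$, even under (10). Consider

$$
\min\ 2\xi_0\quad s.t.\ \ 2\xi_1\le1,\ \ \xi\in X=\{0,1\}^2\setminus\{(0,0)\}.
$$

Here $W=\{(2,0),(0,2),(2,2)\}$, $\underline w=0$ and $\hat w^0=(1,1)$. The first cut has tip $(2,2)$ and removes $\hat w^0$. The point $\hat w^1=(2,1)\in\operatorname{conv}(W)$ then solves the master problem, and DIOR1 stops with $\lambda^1=1$. This point is not in $W$. The line search solution $y^1=(1,0)$ supplies the optimum $Ay^1=(2,0)$ of (2).

## 5 Conclusions

For feasible problems with compact blocks, linear coupling inequalities and exact solves, the convergence of DIOR1 with whole-block cone cuts reduces to inequality (8). The published statement fails when a cut can miss its generating point. It holds in all runs where this does not happen, with the optimum read from the line search solutions. Replacing zero components of the direction by one removes the exception and requires no additional sub-problem.

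The argument gives no convergence rate. An analysis of inexact sub-problem solutions is left for future work.
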